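\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sampling descent method and the cost per objective in nonsmooth multiobjective optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many evaluations of individual objectives are needed to find an $(\eps,\delta)$-critical point of $m$ nonconvex Lipschitz objectives at which no objective exceeds its initial value. Let $L$ bound the $\eps$-subgradients and let $\Delta$ bound the common decrease of the objectives. A randomized method is proposed for complete Riemannian manifolds with a retraction and an isometric vector transport satisfying the locking condition. It samples the objectives and re-evaluates each of them only occasionally. Its expected number of function and subgradient calls is
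$$O\Big(\frac{\Delta L^2}{\eps\delta^3}+m\,\frac{L}{\delta}\ln\frac{\Delta}{\eps L}\Big),$$
provided that $\Delta/(\eps L)\ge2$ and that $L/\delta$ and a geometric ratio at the initial point are bounded by a fixed power of $\Delta/(\eps L)$. Thus $m$ does not multiply the single objective rate. When $L/\delta$ and $\Delta/(\eps L)$ exceed absolute constants, the second term, logarithm included, is shown to be necessary for every randomized algorithm. This holds in Euclidean spaces of large dimension and, at small scales, on all such manifolds of large dimension. Finally, in the same Euclidean setting, stationarity of the Chebyshev scalarization is shown to require $\Omega(m\min\{\Delta/(\eps\delta),L^2/\delta^2\})$ calls.
\end{abstract}

\noindent\textbf{AMS classification.} 65K05; 90C29; 90C60

\section{Introduction}

Multiobjective optimization deals with several conflicting functions $f_1,\dots,f_m$ at once. Their number can be very large, for instance when there is one objective for each task, user or scenario. Starting from $x_0$, a descent method delivers a point that is approximately Pareto critical and is not worse than $x_0$ in any objective. The second property is what makes the task multiobjective, since a critical point of $f_1$ alone is already Pareto critical. It is natural to ask how often each objective has to be evaluated to obtain both properties.

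In the classical methods, every objective is evaluated at every iteration. This is the case for the steepest descent method \cite{FS}, which needs $O(m\delta^{-2})$ gradients to reach accuracy $\delta$ on smooth nonconvex problems \cite{FVV}, and for its Riemannian versions \cite{BFO,FLP}. For locally Lipschitz objectives, Gebken and Peitz \cite{GP} build a common descent direction from $\eps$-subgradients and stop at an $(\eps,\delta)$-critical point. Tang, He, Jian and Chao \cite{THJC}, whose work is our starting point, carry this method over to complete Riemannian manifolds by means of a retraction and a vector transport with the locking condition. In these two methods all $m$ objectives are tested for each trial direction.

For one Lipschitz objective in Euclidean space, randomized methods need $O(\Delta L^2\eps^{-1}\delta^{-3})$ calls \cite{ZLJSJ,DDLPY,CMO}, where $L$ is the Lipschitz constant and $\Delta$ is the initial gap. Kornowski \cite{K1} proved a lower bound of this order for zero-respecting algorithms, and deterministic algorithms need exponentially many calls in the dimension \cite{K2,DY}. The randomized rate was extended in \cite{SSS} to submanifolds with bounded second fundamental form, for $\eps=O(\delta)$. Applying \cite{DDLPY} to the Chebyshev scalarization $\max_i(f_i-f_i(x_0))$ solves the Euclidean multiobjective task, but multiplies the cost by $m$. For minimizing a maximum of \emph{convex} functions, the optimal dependence on $m$ was found, up to logarithms, by Carmon, Jambulapati, Jin and Sidford \cite{CJJS}. Sampling of objectives has also been analysed for smooth problems, with guarantees on the expected stationarity; see the survey \cite{Tut}. We are not aware of a result that determines the dependence on $m$ for the task described above.

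The purpose of this paper is to determine it. Throughout, we write
$$\kappa=\frac L\delta,\qquad A=\frac{\Delta}{\eps L},$$
so that the single objective rate is $A\kappa^3$. We give a randomized method whose output always has both properties and whose expected number of calls is
\begin{equation}\label{intro}
O\Big(A\kappa^3+\kappa\big(m+\kappa^2(1+\ln m)\big)\ln\Big(2+\frac{\Delta}{\rho\delta}\Big)\Big)
\end{equation}
under assumptions (A1)--(A3) below (Theorem \ref{upper}). No curvature bound is assumed. The radius $\rho$ depends on the geometry only near $x_0$, and $\rho=\eps$ in Euclidean space. If $A\ge2$ and $\kappa\eps/\rho$ is bounded by a fixed power of $A$, then \eqref{intro} becomes $O(A\kappa^3+m\kappa\ln A)$.

Conversely, suppose that $\kappa$ and $A$ exceed absolute constants and that the dimension is large. Then every randomized algorithm needs $\Omega(m\kappa\ln A)$ calls, even if a call returns the whole $\eps$-subdifferential of an objective. This holds in Euclidean space, and on manifolds when $\eps$ is small for the given $\kappa$ and $A$ (Theorem \ref{lower}). In the same Euclidean setting, stationarity of the Chebyshev scalarization needs $\Omega(m\kappa\min\{A,\kappa\})$ calls (Theorem \ref{cheb}). For example, take $L=\Delta=1$ and $\eps=\delta$ in Euclidean space. The bound $O(m\delta^{-4})$ is replaced by $O(\delta^{-4}+m\delta^{-1}\ln\delta^{-1})$, the last term is necessary, and the scalarized problem costs $\Omega(m\delta^{-2})$.

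The method rests on a simple observation. Once all objectives have improved by $\sigma$, the iterate can travel a distance $\sigma/L$ without endangering any of them. Moreover, Pareto criticality allows weight on objectives that are far from the worst one. The maximum may therefore be smoothed at a scale that \emph{grows} with the progress made. Several of our tools come from earlier work. Sampling with outdated weights is due to \cite{CJJS}, random interpolation and perturbation to \cite{ZLJSJ,DDLPY}, and the online update of the direction to \cite{CMO}. Our merit function is an optimized certainty equivalent \cite{BT}, with a weight function designed to avoid a factor $\ln m$ in the cost per objective. The lower bounds use randomly rotated chains \cite{WS,CDHS} whose links are assigned to random objectives as in \cite{CJJS}. The new difficulty there is that all objectives, active or not, must have a common descent direction.

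The paper proceeds as follows. Section \ref{sec2} contains the geometric notions and the assumptions. The method is described in Section \ref{sec3} and analysed in Section \ref{sec4}. The lower bounds and a consequence for smooth problems are proved in Section \ref{sec5}. Section \ref{sec6} discusses what remains open.

\section{Preliminaries}\label{sec2}

Let $\M$ be a complete connected Riemannian manifold of dimension $d$, and let $f_1,\dots,f_m:\M\to\R$ be locally Lipschitz, with Clarke subdifferentials $\partial f_i$. We consider the problem
$$\min_{x\in\M}F(x)=(f_1(x),\dots,f_m(x))^T$$
with a given initial point $x_0$. We write $s_+=\max\{s,0\}$.

The geometric setting is that of \cite{HHY,THJC}. Let $R$ be a smooth retraction with ${\rm dist}(R_x(\eta),x)\le C_R\|\eta\|$ for some constant $C_R$. Let $\mathcal T_\eta:T_x\M\to T_{R_x(\eta)}\M$ be a smooth isometric vector transport that satisfies the locking condition \cite{HGA}
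\begin{equation}\label{lock}
\mathcal T_\eta(\eta)=\beta_\eta\,{\rm D}R_x(\eta)[\eta],\qquad \beta_\eta=\frac{\|\eta\|}{\|{\rm D}R_x(\eta)[\eta]\|},\qquad\beta_0=1.
\end{equation}
In $\R^d$ we always take $R_x(\eta)=x+\eta$ and $\mathcal T_\eta={\rm id}$. The radius $\eps>0$ is assumed to satisfy the following condition.
\begin{itemize}
\item[(A1)] For each $x$, the map $R_x$ is a diffeomorphism from $\{\|\eta\|<2\eps\}$ onto its image.
\end{itemize}
For $y=R_x(\eta)$ with $\|\eta\|\le\eps$, put $\mathcal T_{x\leftarrow y}=\mathcal T_\eta^{-1}$ and $P_{x\leftarrow y}=\beta_\eta^{-1}\mathcal T_{x\leftarrow y}$.

\begin{definition}[\cite{HHY,THJC}]
Let
$$\partial_\eps f(x)={\rm cl\,conv}\{P_{x\leftarrow y}\zeta:\ y=R_x(\eta),\ \|\eta\|\le\eps,\ \zeta\in\partial f(y)\},\qquad G_\eps(x)={\rm conv}\bigcup_{i=1}^m\partial_\eps f_i(x).$$
The point $x$ is $(\eps,\delta)$-critical if $G_\eps(x)$ has an element of norm at most $\delta$.
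\end{definition}

We call $x$ an \emph{$(\eps,\delta)$-solution} if it is $(\eps,\delta)$-critical and $f_i(x)\le f_i(x_0)$ for all $i$. The remaining assumptions are as follows.
\begin{itemize}
\item[(A2)] $\|\xi\|\le L$ for all $x\in\M$ and $\xi\in G_\eps(x)$, and $0<\delta\le L$.
\item[(A3)] $\min_i\big(f_i(x_0)-f_i(x)\big)\le\Delta$ for all $x\in\M$.
\end{itemize}
For the exponential map and parallel transport, the bound in (A2) says that the objectives are $L$-Lipschitz. Condition (A3) holds for some $\Delta$ as soon as one objective is bounded below.

A \emph{function call} at $(i,y)$ returns $f_i(y)$. A \emph{subgradient call} returns an element of $\partial f_i(y)$, which is ${\rm grad}f_i(y)$ whenever $f_i$ is differentiable at $y$. Only calls are counted.

\begin{lemma}\label{radial}
Fix $x\in\M$. For almost every $\eta$ with $\|\eta\|\le\eps$, the following holds for almost every $s\in[0,1]$: each $f_i$ is differentiable at $y=R_x(s\eta)$, and
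$$\frac{\rm d}{{\rm d}s}f_i(R_x(s\eta))=\langle P_{x\leftarrow y}\,{\rm grad}f_i(y),\eta\rangle .$$
Moreover, $|f_i(R_x(\eta))-f_i(x)|\le L\|\eta\|$ whenever $\|\eta\|\le\eps$.
\end{lemma}

\begin{proof}
Differentiability follows from (A1) and the theorems of Rademacher and Fubini. By \eqref{lock}, we have ${\rm D}R_x(s\eta)[\eta]=\beta_{s\eta}^{-1}\mathcal T_{s\eta}(\eta)$. Since $\mathcal T_{s\eta}$ is an isometry, the chain rule gives the formula. Integration and (A2) give the last inequality for almost every $\eta$, and it extends to all $\eta$ by continuity.
\end{proof}

At the start of the method we need to move a convex combination of subgradients back to $x_0$. This is the only use of the next notion.

\begin{definition}\label{adm}
A radius $\rho\in(0,\eps]$ is admissible if it has the following property. Whenever $z_0=x_0$, $z_{l+1}=R_{z_l}(\eta_l)$ for $l=0,\dots,k$, and $\sum_l\|\eta_l\|\le\rho$, the points $x=z_k$ and $y=z_{k+1}$ lie in $R_{x_0}(\{\|\eta\|\le\eps\})$, and
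$$\|P_{x_0\leftarrow y}\zeta-\mathcal T_{x_0\leftarrow x}P_{x\leftarrow y}\zeta\|\le\frac{\delta}{2L}\|P_{x\leftarrow y}\zeta\|\qquad\text{for all }\zeta\in T_y\M .$$
\end{definition}

\begin{lemma}
In $\R^d$ the radius $\rho=\eps$ is admissible. In general, $\rho=c_0\min\{\eps,\delta/L\}$ is admissible, where $c_0>0$ depends only on $C_R$ and on the metric, $R$ and $\mathcal T$ near $x_0$.
\end{lemma}

\begin{proof}
The first claim is clear. In general, $x$ and $y$ are within distance $C_R\rho$ of $x_0$. For small $c_0$ they are therefore images under $R_{x_0}$ of vectors of norm at most $2C_R\rho\le\eps$. In a smooth orthonormal frame near $x_0$, we have $\mathcal T_\eta=I+O(\|\eta\|)$ and $\beta_\eta=1+O(\|\eta\|)$. Hence the three operators in Definition \ref{adm} are $I+O(\rho)$, which gives the inequality.
\end{proof}

\section{A sampling descent method for Riemannian nonsmooth multiobjective optimization}\label{sec3}

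In this section we present the method, which consists of an outer algorithm and two procedures. After $m$ function calls we may assume that $F(x_0)=0$. Put $\varphi=\max_if_i$, so that $\varphi\ge-\Delta$. We are looking for an $(\eps,\delta)$-critical point with $\varphi\le0$.

We first construct the weights. Let $\Lambda=1+\ln m$ and
$$\lambda(v)=\min\big\{1,\max\{1-v,1/\Lambda\}\big\},\qquad\omega(v)=\exp\int_0^v\frac{{\rm d}s}{\lambda(s)},\qquad\Omega(v)=\int_{-\infty}^v\omega(s)\,{\rm d}s .$$

\begin{lemma}\label{weights}
(i) $\Omega(0)=1$, and $\Omega(v)\ge m(v-2)$ for all $v$.

(ii) $1/\lambda(v)\le1+\omega(v)$ for all $v$.

(iii) If $|v-\hat v|\le\lambda(\hat v)/4$, then $\omega(\hat v)/2\le\omega(v)\le2\omega(\hat v)$.
\end{lemma}

\begin{proof}
The function $\omega$ is increasing. It equals $e^v$ for $v\le0$, and it equals $1/(1-v)=1/\lambda(v)$ on $[0,1-1/\Lambda]$. Since $\lambda=1/\Lambda$ to the right of this interval, we obtain (ii) and $\omega(2)\ge e^\Lambda\ge m$, which gives (i). As $\lambda$ is $1$-Lipschitz, in (iii) we have $\lambda\ge\frac34\lambda(\hat v)$ between $\hat v$ and $v$. Thus $|\ln\omega(v)-\ln\omega(\hat v)|\le1/3$.
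\end{proof}

For a scale $\sigma>0$ and a threshold $t\in\R$, define
$$v_i(x,t)=\frac{f_i(x)-t}{\sigma},\qquad w_i(x,t)=\frac{\omega(v_i(x,t))}{m},\qquad W(x,t)=\sum_{i=1}^mw_i(x,t),$$
and the merit function
$$\Phi(x,t)=t+\frac\sigma m\sum_{i=1}^m\Omega(v_i(x,t)).$$
It is convex in $t$, and $\partial\Phi/\partial t=1-W$. For each $x$ there is exactly one $t$ with $W(x,t)=1$.

\begin{lemma}\label{merit}
We have $\Phi(x,t)\ge\varphi(x)-2\sigma$ for all $x$ and $t$. If $W(x,t)=1$, then $\Phi(x,t)\le\varphi(x)+\sigma$.
\end{lemma}

\begin{proof}
For the first inequality, keep only the largest term of the sum and use Lemma \ref{weights}(i). If $W(x,t)=1$, then $t$ minimizes $\Phi(x,\cdot)$, so $\Phi(x,t)\le\Phi(x,\varphi(x))\le\varphi(x)+\sigma\Omega(0)$.
\end{proof}

We can now state the outer algorithm. It needs $L$ and an admissible $\rho$, but not $\Delta$.

\medskip
\noindent\textbf{Algorithm 1: A sampling descent method.}
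\begin{enumerate}\setcounter{enumi}{-1}
\item Set $j=0$ and $\sigma_0=2^{-13}\rho\delta$.
\item Compute $x=\mathcal P_{\rm ph}(x_j,\sigma_j)$. The procedure also reports whether $x$ is certified.
\item If $x$ is certified and $j=0$, return $x_0$ and STOP.
\item Evaluate $F(x)$. If $x$ is certified and $\varphi(x)\le0$, return $x$ and STOP.
\item If $\varphi(x)\le-8\sigma_j$, set $x_{j+1}=x$, $\sigma_{j+1}=2\sigma_j$ and $j=j+1$. In either case go to Step 1.
\end{enumerate}

A run of $\mathcal P_{\rm ph}$ is called a phase. It uses the parameters
\begin{equation}\label{par}
r=\min\Big\{\eps,\frac{\sigma}{8L\Lambda}\Big\},\qquad h=\frac{Lr}{\sigma},\qquad K=\Big\lceil\frac{2^{12}\sigma}{r\delta}\Big\rceil,\qquad N=\lceil2^{38}\kappa^2\rceil,\qquad\nu=N^{-1/2}.
\end{equation}
Note that $h\le1/(8\Lambda)$, $Kr\le2^{13}\sigma/\delta$ and $16L\nu\le2^{-15}\delta$.

\medskip
\noindent\textbf{Procedure: Perform a phase, $\mathcal P_{\rm ph}(z,\sigma)$.}
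\begin{enumerate}\setcounter{enumi}{-1}
\item Evaluate $F(z)$. Set $z_0=z$ and $k=0$, and choose $t_0$ with $W(z_0,t_0)=1$. Schedule all objectives for iteration $0$.
\item For each $i$ scheduled for iteration $k$, evaluate $f_i(z_k)$, set $\hat v_i=v_i(z_k,t_k)$ and $\ell_i=\lfloor\lambda(\hat v_i)/(8h)\rfloor\ge1$, and schedule $i$ for iteration $k+\ell_i$. The other $\hat v_i$ are kept.
\item Put $\hat w_i=\omega(\hat v_i)/m$, $\widehat W=\sum_i\hat w_i$ and $p_i=\hat w_i/\widehat W$.
\item Compute $z_{k+1}=\mathcal P_{\rm st}(z_k,t_k,p)$. If this procedure certifies $z_k$, return $z_k$ as certified.
\item Set $t_{k+1}=t_k+Lr$ if $\widehat W>2$, $t_{k+1}=t_k-Lr$ if $\widehat W<1/2$, and $t_{k+1}=t_k$ otherwise.
\item Set $k=k+1$. If $k=K$, return $z_K$ as not certified. Otherwise go to Step 1.
\end{enumerate}

The second procedure looks for a direction by sampling objectives from $p$. It then accepts or rejects the step by a sampled decrease test. Here $\Pi$ is the projection onto the closed unit ball of $T_x\M$, and all random draws are independent.

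\medskip
\noindent\textbf{Procedure: Compute a step, $\mathcal P_{\rm st}(x,t,p)$.}
\begin{enumerate}\setcounter{enumi}{-1}
\item Set $u_1=0_x$.
\item For $n=1,\dots,N$, draw $b_n$ uniformly from the unit ball of $T_x\M$, $s_n$ uniformly from $[0,1]$, and $i_n$ from $p$. Put $\tilde u_n=(1-\nu)u_n+\nu b_n$ and $y_n=R_x(s_nr\tilde u_n)$. Call $f_{i_n}(y_n)$ and $\zeta_n\in\partial f_{i_n}(y_n)$, and set
$$\alpha_n=\frac{w_{i_n}(y_n,t)}{p_{i_n}},\qquad g_n=\alpha_nP_{x\leftarrow y_n}\zeta_n,\qquad u_{n+1}=\Pi\Big(u_n-\frac{\nu}{16L}g_n\Big).$$
\item Certify $x$ if $\|\sum_ng_n\|\le\frac\delta2\sum_n\alpha_n$. Continue in either case.
\item Draw $n$ uniformly from $\{1,\dots,N\}$ and put $x^+=R_x(r\tilde u_n)$. Let $\widehat D$ be the mean of $N$ samples of
$$\frac{\sigma}{mp_i}\big[\Omega(v_i(x^+,t))-\Omega(v_i(x,t))\big],\qquad i\sim p.$$
Return $x^+$ if $\widehat D\le0$, and return $x$ otherwise.
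\end{enumerate}

\begin{remark}\label{rem}
A certified point $x$ is $(\eps,\delta/2)$-critical, because $\sum_ng_n/\sum_n\alpha_n\in G_\eps(x)$. Individual objectives may increase inside a phase. The comparison with $F(x_0)$ is made exactly in Step 3 of Algorithm 1. The numerical constants were chosen to keep the proofs short.
\end{remark}

\section{Convergence analysis}\label{sec4}

In this section we assume (A1)--(A3). We first show that the outdated weights remain accurate and are cheap to maintain. Then we estimate the progress of one step and of one phase.

\begin{lemma}\label{track}
In every run of $\mathcal P_{\rm ph}$, the following holds at each iteration $k$.

(i) $\hat w_i/2\le w_i(R_{z_k}(\eta),t)\le2\hat w_i$ for all $i$, all $\|\eta\|\le r$ and all $|t-t_k|\le Lr$.

(ii) $1/8\le\widehat W\le8$ and $\Phi(z_{k+1},t_{k+1})\le\Phi(z_{k+1},t_k)$.

\noindent Moreover, Steps 0 and 1 make $O(m\kappa)$ function calls during the whole phase.
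\end{lemma}

\begin{proof}
(i) By Lemma \ref{radial}, one iteration changes $v_i$ by at most $2h$. The last evaluation of $f_i$ in Step 1 took place at most $\ell_i-1$ iterations ago. Hence
$$|v_i(R_{z_k}(\eta),t)-\hat v_i|\le2h\ell_i\le\lambda(\hat v_i)/4,$$
and Lemma \ref{weights}(iii) applies.

(ii) We show by induction that $W_k=W(z_k,t_k)$ lies in $[1/4,4]$. By (i), this gives the bounds on $\widehat W$. We have $W_0=1$. If $1/2\le\widehat W\le2$, then $t_{k+1}=t_k$, and $W_{k+1}\in[1/4,4]$ by (i).

If $\widehat W>2$, then $t$ increases by $Lr$ while each $f_i$ increases by at most $Lr$, so $W_{k+1}\le W_k$. By (i), we also have $W(z_{k+1},t)>1$ for $t\in[t_k,t_{k+1}]$. Thus $W_{k+1}>1$, and $\Phi(z_{k+1},\cdot)$ decreases on this interval.

If $\widehat W<1/2$, then in the same way $W_k\le W_{k+1}<1$, and $\Phi(z_{k+1},\cdot)$ increases on $[t_{k+1},t_k]$. This proves (ii).

Each evaluation in Step 1 with $k>0$ follows a period of $\ell_i$ iterations in which $\hat v_i$ was constant. Charge each of these iterations with
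$$\frac1{\ell_i}\le\frac{16h}{\lambda(\hat v_i)}\le16h\big(1+\omega(\hat v_i)\big),$$
where Lemma \ref{weights}(ii) was used. Summing over $i$, an iteration is charged at most $16hm(1+\widehat W)\le144hm$. Since $hK\le2^{13}\kappa$, the total is $O(m\kappa)$.
\end{proof}

For iteration $k$, let $I_k=1$ if $z_k$ is certified and $I_k=0$ otherwise. Put
$$X_k=\Phi(z_{k+1},t_k)-\Phi(z_k,t_k),\qquad Y_k=X_k-\frac{r\delta}{32}I_k .$$
We write $\E_k$ for the expectation conditional on everything that precedes this call of $\mathcal P_{\rm st}$.

\begin{lemma}\label{step}
We have $|Y_k|\le3\sigma$, $\ \E_kY_k\le-r\delta/64$, and $\E_k(X_k)_+\le2^{-15}r\delta$.
\end{lemma}

\begin{proof}
Write $x=z_k$, $t=t_k$ and $G=16L$. Lemma \ref{track} gives $1/16\le\alpha_n\le16$, so $\|g_n\|\le G$. For $\|u\|\le1$,
$$\|u_{n+1}-u\|^2\le\|u_n-u\|^2-\frac{2\nu}{G}\langle g_n,u_n-u\rangle+\nu^2 .$$
Sum over $n$ and choose $u$ opposite to $\bar g=\frac1N\sum_ng_n$. Since $\|\tilde u_n-u_n\|\le2\nu$, we obtain
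\begin{equation}\label{regret}
\frac1N\sum_{n=1}^N\langle g_n,\tilde u_n\rangle\le-\|\bar g\|+3G\nu .
\end{equation}
Given the earlier draws, $\tilde u_n$ has a density. Almost surely, Lemma \ref{radial} therefore applies to $\eta=r\tilde u_n$. Averaging $r\langle g_n,\tilde u_n\rangle$ over $i_n$ and $s_n$ then gives
$$\int_0^1\sum_{i=1}^mw_i(R_x(sr\tilde u_n),t)\,\frac{\rm d}{{\rm d}s}f_i(R_x(sr\tilde u_n))\,{\rm d}s=\Phi(R_x(r\tilde u_n),t)-\Phi(x,t).$$
Let $D=\Phi(x^+,t)-\Phi(x,t)$. If $I_k=0$, then $\|\bar g\|>\delta/32$. Hence \eqref{regret} yields
\begin{equation}\label{ED}
\E_kD\le-\frac{r\delta}{32}\,\E_k(1-I_k)+3Gr\nu .
\end{equation}
Given $x^+$, the samples in Step 3 have mean $D$. Their absolute value is at most $Gr$, by Lemmas \ref{radial} and \ref{track} and the monotonicity of $\omega$. Thus $|D|\le Gr$ and $\E_k|\widehat D-D|\le Gr\nu$.

Now $X_k=D$ if $\widehat D\le0$, and $X_k=0$ otherwise. In both cases
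$$X_k\le\min\{D,0\}+|\widehat D-D| .$$
It follows that $\E_k(X_k)_+\le Gr\nu$ and, by \eqref{ED}, that $\E_kY_k\le-r\delta/32+4Gr\nu$. Also $|Y_k|\le17Lr$. It remains to recall that $G\nu\le2^{-15}\delta$ and $Lr\le\sigma/8$.
\end{proof}

\begin{lemma}\label{phase}
With probability at least $1/2$, the point $x=\mathcal P_{\rm ph}(z,\sigma)$ either is certified and satisfies $\varphi(x)\le\varphi(z)+4\sigma$, or satisfies $\varphi(x)\le\varphi(z)-8\sigma$.
\end{lemma}

\begin{proof}
For the analysis, let the phase perform all $K$ iterations even after a point has been certified. Lemmas \ref{track} and \ref{step} remain valid. We have $\E\sum_k(X_k)_+\le2^{-15}Kr\delta\le\sigma/4$. Therefore
\begin{equation}\label{pos}
\sum_{k<K}(X_k)_+\le\sigma
\end{equation}
with probability at least $3/4$.

Let $\tau$ be the least $k\le K$ with $Y_0+\dots+Y_{k-1}\le-12\sigma$, and let $\tau=\infty$ if there is none. Put $\tau'=\min\{\tau,K\}$. Since $|Y_k|\le3\sigma$, optional stopping gives
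$$-15\sigma\le\E\sum_{k<\tau'}Y_k\le-\frac{r\delta}{64}\,\E\tau' .$$
Hence $\mathbb P(\tau>K)\le960\sigma/(Kr\delta)\le1/4$.

Suppose that \eqref{pos} holds and $\tau\le K$, and put $\Phi_k=\Phi(z_k,t_k)$. By Lemma \ref{track}(ii), $\Phi_{k+1}-\Phi_k\le X_k$. Thus $\Phi_k\le\Phi_0+\sigma$, and Lemma \ref{merit} gives $\varphi(z_k)\le\varphi(z)+4\sigma$ for every $k$. This settles the case in which some iterate is certified. If none is, then $Y_k=X_k$ for all $k$, so $\Phi_K\le\Phi_\tau+\sigma\le\Phi_0-11\sigma$. Lemma \ref{merit} now gives $\varphi(z_K)\le\varphi(z)-8\sigma$.
\end{proof}

\begin{theorem}\label{upper}
Assume (A1)--(A3), let $\rho$ be admissible, and put $J=\ln(2+\Delta/(\rho\delta))$. Then Algorithm 1 stops almost surely, and its output is an $(\eps,\delta)$-solution. Its numbers $N_g$ of subgradient calls and $N_f$ of function calls satisfy
$$\E N_g\le C\big(A\kappa^3+\kappa^3(1+\ln m)J\big),\qquad \E N_f\le3\,\E N_g+Cm\kappa J,$$
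where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
A point returned in Step 3 is an $(\eps,\delta)$-solution by Remark \ref{rem}. Suppose that the algorithm stops in Step 2. Then $Kr\le2^{13}\sigma_0/\delta=\rho$, so Definition \ref{adm} applies to the certified point $x$ and to each of its sample points $y_n$. With $a_n=\alpha_n/\sum_l\alpha_l$, it gives
$$\Big\|\sum_na_nP_{x_0\leftarrow y_n}\zeta_n\Big\|\le\Big\|\sum_na_nP_{x\leftarrow y_n}\zeta_n\Big\|+\frac\delta2\le\delta .$$
Hence $x_0$ is an $(\eps,\delta)$-solution.

For $j\ge1$ we have $-\Delta\le\varphi(x_j)\le-4\sigma_j$. Thus $j$ ranges over a fixed set of $O(J)$ values, and the sum of the corresponding $\sigma_j$ is at most $\sigma_0+\Delta/2$. By Lemma \ref{phase}, each phase leads to termination or to an increase of $j$ with conditional probability at least $1/2$. The expected number of phases with a given $j$ is therefore at most $2$.

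By \eqref{par}, such a phase makes at most
$$NK=O\Big(\kappa^2\Big(\frac{\sigma_j}{\eps\delta}+\kappa\Lambda\Big)\Big)$$
subgradient calls. The procedure $\mathcal P_{\rm st}$ makes three function calls per subgradient call. The remaining function calls, including those in Step 3 of Algorithm 1, number $O(m\kappa)$ per phase by Lemma \ref{track}. Summing over $j$ and using $\sigma_0\le\eps\delta$ completes the proof.
\end{proof}

\begin{corollary}\label{clean}
If in addition $A\ge2$ and $\kappa\eps/\rho\le A^\gamma$ for some $\gamma>0$, then the expected total number of calls is at most $C_\gamma(A\kappa^3+m\kappa\ln A)$, where $C_\gamma$ depends only on $\gamma$.
\end{corollary}

\begin{proof}
Since $\Delta/(\rho\delta)=A\kappa\eps/\rho$, both $J$ and $\ln\kappa$ are $O_\gamma(\ln A)$. The inequality $1+\ln s\le s$ with $s=m/\kappa^2$ gives $\kappa^2(1+\ln m)\le m+2\kappa^2\ln\kappa$. Finally, $(\ln A)^2\le A$.
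\end{proof}

\section{Lower bounds}\label{sec5}

In this section we show that the term $m\kappa\ln A$ cannot be reduced. We allow a stronger kind of call: a \emph{ball call} at $(i,x)$ returns the restriction of $f_i$ to $R_x(\{\|\eta\|<3\eps/2\})$. It determines $f_i(x)$, $\partial f_i(x)$ and $\partial_\eps f_i(x)$.

The hard instances are first built on $\R^{S+1}$, with coordinates $y_0,\dots,y_S$ and standard basis $e_0,\dots,e_S$. They depend on a map $\pi:\{1,\dots,S\}\to\{1,\dots,m\}$ and on a number $\theta\in(0,1/30]$. We denote the open unit ball about $y$ by $B(y)$.

\begin{definition}\label{chain}
A family of $2$-Lipschitz functions $g_i=g_i^\pi:\R^{S+1}\to[-\Gamma,\infty)$ with $g_i(0)=0$ is a chain if, for each $i$ and each $j\in\{1,\dots,S\}$, the restriction of $g_i$ to $\{y:|y_l|<2\text{ for all }l\ge j\}$ has the following properties:

(i) it is determined by $\pi(1),\dots,\pi(j-1)$ and by whether $\pi(j)=i$;

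(ii) it depends only on $y_0,\dots,y_j$, and only on $y_0,\dots,y_{j-1}$ if $\pi(j)\ne i$.
\end{definition}

Let $U$ be a $d\times(S+1)$ matrix with orthonormal columns $u_0,\dots,u_S$, and define on $\R^d$
\begin{equation}\label{hat}
\hat g_i(x)=\min\Big\{g_i(U^Tx)+\frac\theta6\|x\|,\ 5\Big\}.
\end{equation}
These functions are $3$-Lipschitz and equal $5$ for $\|x\|\ge R_0:=6(\Gamma+5)/\theta$. The next lemma is a version of the random rotation argument of \cite{WS,CDHS,CJJS}.

\begin{lemma}\label{hide}
Let $(g_i)$ be a chain, let $\pi$ and $U$ be independent and uniformly distributed, and let $d\ge S+8S(mS+1)(R_0+1)^2$. Consider a randomized algorithm that makes at most $mS/32$ queries $(i,x)$, each answered by the restriction of $\hat g_i$ to $B(x)$. With probability at least $3/4$, its output $x$ satisfies $\|x\|>R_0$ or $|\langle u_S,x\rangle|<1$.
\end{lemma}

\begin{proof}
Fix the random choices of the algorithm, and run it against the following simulator. The simulator keeps a counter $j$, initially $1$, and knows $u_0,\dots,u_{j-1}$ and $\pi(1),\dots,\pi(j-1)$. On a query $(i,x)$ it learns whether $\pi(j)=i$, and if so it also learns $u_j$. It answers with the constant $5$ if $\|x\|>R_0+1$. Otherwise it gives the answer that would be correct if $|\langle u_l,x\rangle|<1$ for all $l\ge j$. By Definition \ref{chain}, it can compute this answer. It then increases $j$ if $\pi(j)=i$. The run is aborted when $j=S+1$.

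While the counter equals $j$, nothing is known about $\pi(j)$ except the failed guesses. Thus the value $j$ is reached and then left within $m/16$ queries with probability at most $1/16$. In an aborted run this happens for at least $S/2$ values of $j$. By Markov's inequality, the run is aborted with probability at most $1/8$.

Given $\pi$ and the history of the simulation, each $u_l$ with $l\ge j$ is uniformly distributed on the unit sphere of a subspace of dimension at least $d-S$. For a query or output $x$ with $\|x\|\le R_0+1$, Chebyshev's inequality gives
$$\mathbb P(|\langle u_l,x\rangle|\ge1)\le\frac{(R_0+1)^2}{d-S}.$$
The probability that any of these at most $S(mS+1)$ events occurs is at most $1/8$. If none occurs and the run is not aborted, then the simulated run coincides with the true run, and its output has the stated property.
\end{proof}

We now construct the main chain. The coordinate $y_0$ acts as a clock, along which all objectives decrease at rate $\theta$. Around time $\tau_j$, the objective $\pi(j)$ forces a turn into a new direction. Put $\tau_j=(20/\theta)(1+20\theta)^{j-1}$ for $1\le j\le S+1$. For $1\le j\le S$, let
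$$n_j(y)=\Big(\sum_{l>j}(y_l-2)_+^2\Big)^{1/2},\qquad q_j(y)=y_j+n_j(y),\qquad c_j(y)=\min\{y_0-\tau_j,\,8\theta y_0\}-q_j(y).$$
Let $b_0(y)=\max_{l\ge1}(-y_l-2)_+$, $b_1=c_1$, and $b_j=\min\{q_{j-1}-2,\,c_j\}$ for $j\ge2$. Finally, let
\begin{equation}\label{main}
g_i(y)=-\theta\min\{y_0,\tau_{S+1}+1\}+\max\{b_j(y):\ j=0\text{ or }\pi(j)=i\}.
\end{equation}

\begin{lemma}\label{common}
The functions \eqref{main} form a chain with $\Gamma=21e^{20\theta S}$. Suppose that $g_i(\bar y)\le1$ for all $i$ and that $|\bar y_S|<1$. Then there is a vector $v$ with $\|v\|\le3$ such that $\langle\nabla g_i(y),v\rangle\le-\theta$ for all $i$ and almost all $y\in B(\bar y)$.
\end{lemma}

\begin{proof}
Each $b_j$ is $\sqrt3$-Lipschitz, so $g_i$ is $2$-Lipschitz. Also $g_i(0)=0$ and $g_i\ge-\theta(\tau_{S+1}+1)\ge-\Gamma$. Suppose that $|y_l|<2$ for all $l\ge j$. Then $b_l\le y_{l-1}-2<0\le b_0$ for $l>j$. Moreover, $b_0,\dots,b_{j-1}$ depend only on $y_0,\dots,y_{j-1}$, and $b_j$ depends only on $y_0,\dots,y_j$. Hence the functions form a chain.

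Let $y\in B(\bar y)$ and write $z=y_0$. Since $g_i(y)\le3$ for all $i$,
\begin{equation}\label{slack}
b_j(y)\le\theta z+3\quad(j\ge0),\qquad q_j(y)\ge y_j\ge-\theta z-5\quad(j\ge1).
\end{equation}
Call $j\in\{1,\dots,S\}$ \emph{past} at $y$ if $\tau_j\le(1-8\theta)z$. In this case $\theta z\ge20$ and $c_j(y)=8\theta z-q_j(y)$. We claim that
\begin{equation}\label{past}
q_j(y)\ge6\theta z\qquad\text{whenever $j$ is past at $y$.}
\end{equation}
We use induction on $j$. If $j\ge2$, then $q_{j-1}(y)-2\ge6\theta z-2>\theta z+3$, so \eqref{slack} forces $b_j(y)=c_j(y)$. For $j=1$ this equality holds by definition. Therefore $q_j(y)\ge7\theta z-3\ge6\theta z$, as claimed.

If $\bar y_0>\tau_{S+1}$, then $S$ is past at $\bar y$, and \eqref{past} gives $\bar y_S=q_S(\bar y)\ge120$. This is excluded, so $\bar y_0\le\tau_{S+1}$. The first term of \eqref{main} thus equals $-\theta y_0$ on $B(\bar y)$.

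Let $k$ be the largest index in $\{1,\dots,S\}$ with $\tau_k\le(1-8\theta)(\bar y_0-1)$, and let $k=0$ if there is none. The indices $1,\dots,k$ are past throughout $B(\bar y)$. If $k\ge1$, put $a(y)=\sum_{l\ge k}(y_l-2)_+e_l$. Since $q_k\le2+\sqrt2\|a\|$, inequality \eqref{past} gives $\|a(y)\|\ge4\theta z$. The map $a$ is $1$-Lipschitz, so the unit vector $w=a(\bar y)/\|a(\bar y)\|$ satisfies
\begin{equation}\label{aw}
\langle a(y),w\rangle\ge\|a(y)\|-2\ge3\theta z .
\end{equation}
Set
$$v=e_0+e_k+e_{k+1}+w,$$
where $e_k$ and $w$ are omitted if $k=0$, and $e_{k+1}$ is omitted if $k=S$. Then $\|v\|\le3$, $v_0=1$, and all coordinates of $v$ are nonnegative. In particular, $b_0$ does not increase along $v$. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Since $b_0\ge0$, it therefore suffices to show for $j\ge1$ that $\langle\nabla b_j,v\rangle\le0$ almost everywhere on $\{b_j\ge0\}\cap B(\bar y)$.

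Let $y$ belong to this set. From $c_j(y)\ge0$ and \eqref{slack} we get $\tau_j\le(1+\theta)z+5$ and $q_j(y)\le8\theta z$. As $\theta\tau_j\ge20$, it follows that
\begin{equation}\label{act}
\theta z\ge10,\qquad\tau_j\le(1+2\theta)z,\qquad n_j(y)\le10\theta z .
\end{equation}
If $j\ge k+2$, then the choice of $k$ gives
$$\tau_j>(1+20\theta)(1-8\theta)(z-2)\ge(1+20\theta)(1-9\theta)z\ge(1+2\theta)z,$$
which contradicts \eqref{act}. Hence $j\le k+1$. Either $j=1$ or $j-1$ is past, so $b_j(y)=c_j(y)$ as in the proof of \eqref{past}.

Recall that $q_j$ is nondecreasing in each coordinate. If $j\in\{k,k+1\}$, then $\langle\nabla q_j,v\rangle\ge v_j\ge1$, and so $\langle\nabla c_j,v\rangle\le0$. If $j<k$, then $c_j=8\theta y_0-q_j$ on $B(\bar y)$, and \eqref{aw} and \eqref{act} give
$$\langle\nabla q_j(y),v\rangle\ge\langle\nabla n_j(y),w\rangle=\frac{\langle a(y),w\rangle}{n_j(y)}\ge\frac3{10}\ge8\theta .$$
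Again $\langle\nabla c_j,v\rangle\le0$, which finishes the proof.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $\kappa\ge1440$ and $A\ge121$, and let $d\ge d_0$, where $d_0$ is a suitable polynomial in $m$, $\kappa$ and $A$. Consider either of the following settings:

(i) $\M=\R^d$, and $\eps>0$ is arbitrary;

(ii) $\M$ is any $d$-dimensional manifold as in Section \ref{sec2}, and $\eps$ satisfies (A1) and is below a positive threshold depending on $\M,R,\mathcal T,x_0,\kappa$ and $A$.

\noindent Let $L>0$, $\delta=L/\kappa$ and $\Delta=A\eps L$. Suppose that a randomized algorithm finds an $(\eps,\delta)$-solution with probability at least $1/2$ for every $F$ satisfying (A2) and (A3). Then it makes at least $c\,m\kappa\ln A$ ball calls in the worst case.
\end{theorem}

\begin{proof}
Take $\theta=48/\kappa$ and $S=\lfloor\ln(A/11)/(20\theta)\rfloor$. Then $\theta\le1/30$ and $S\ge\kappa\ln A/3840$. Let $\hat g_i$ be given by \eqref{hat} and \eqref{main}, and take $d_0$ from Lemma \ref{hide}.

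In case (i), we may assume that $x_0=0$. Put
\begin{equation}\label{scale}
f_i(x)=\frac{\eps L}{2}\,\hat g_i\Big(\frac{x}{2\eps}\Big).
\end{equation}
These functions are $(3L/4)$-Lipschitz and vanish at $0$. They are bounded below by $-11\eps Le^{20\theta S}\ge-\Delta$. A ball call can be answered by one query of the kind considered in Lemma \ref{hide}.

Let $x$ be an $(\eps,\delta)$-solution and put $\bar x=x/(2\eps)$. Then $\hat g_i(\bar x)\le0$ for all $i$. Hence $\|\bar x\|\le R_0$, $g_i(U^T\bar x)\le0$, and the truncation in \eqref{hat} is inactive on $B(\bar x)$. Suppose that $|\langle u_S,\bar x\rangle|<1$. With $v$ from Lemma \ref{common}, the unit vector $\hat v=Uv/\|v\|$ then satisfies
\begin{equation}\label{slope}
\langle\nabla\hat g_i,\hat v\rangle\le-\frac\theta3+\frac\theta6=-\frac\theta6\qquad\text{almost everywhere on }B(\bar x),\quad i=1,\dots,m .
\end{equation}
The Clarke subdifferential can be computed from the gradients outside any null set \cite[Thm. 2.5.1]{Cl}. Therefore $\langle\xi,\hat v\rangle\le-L\theta/24=-2\delta$ for all $\xi\in G_\eps(x)$, which contradicts criticality. By Lemma \ref{hide}, an algorithm with at most $mS/32$ calls thus succeeds with probability at most $1/4$ for some $\pi$ and $U$.

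In case (ii), define $f_i$ by \eqref{scale} in normal coordinates at $x_0$, and extend it by the constant $5\eps L/2$ outside the ball of radius $2\eps R_0$. The number $R_0$ does not depend on $\eps$. If ${\rm dist}(x,x_0)>2\eps(R_0+C_R)$, then a ball call at $x$ returns this constant and $G_\eps(x)=\{0_x\}$.

For the other points $x$ and small $\eps$, the set $R_x(\{\|\eta\|<3\eps/2\})$ lies in the open coordinate ball of radius $2\eps$ about $x$. Moreover, the matrices of the metric and of $P_{x\leftarrow y}$ tend uniformly to the identity as $\eps\to0$. Consequently, for small $\eps$ and uniformly in $\pi$ and $U$, all elements of $G_\eps(x)$ have norm at most $L$, and they have norm greater than $\delta$ whenever \eqref{slope} holds. The argument of case (i) now applies.
\end{proof}

An algorithm that always returns an $(\eps,\delta)$-solution can be interrupted after twice its worst-case expected number of calls. So Theorem \ref{lower} also bounds expected costs, and Corollary \ref{clean} gives the following result.

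\begin{corollary}
Fix $\gamma>0$, and let $A\ge121$, $1440\le\kappa\le A^\gamma$ and $m\ge A\kappa^2$. In $\R^d$ with $d\ge d_0$, the optimal worst-case expected number of function and subgradient calls for finding an $(\eps,\delta)$-solution is
$$\Theta_\gamma\Big(m\,\frac L\delta\ln\frac\Delta{\eps L}\Big).$$
\end{corollary}

Next we turn to the Chebyshev scalarization $\varphi=\max_i(f_i-f_i(x_0))$. Since $\partial_\eps\varphi(x)\subseteq G_\eps(x)$, every point with
\begin{equation}\label{chebsol}
\varphi(x)\le0\qquad\text{and}\qquad{\rm dist}(0,\partial_\eps\varphi(x))\le\delta
\end{equation}
is an $(\eps,\delta)$-solution. This route has a higher cost per objective, whatever algorithm is used.

\begin{theorem}\label{cheb}
Let $\kappa\ge1440$, $A\ge121$ and $\M=\R^d$, with $d$ at least a suitable polynomial in $m$, $\kappa$ and $A$. Suppose that a randomized algorithm finds a point satisfying \eqref{chebsol} with probability at least $1/2$ for every $F$ satisfying (A2) and (A3). Then it makes at least $c\,m\kappa\min\{A,\kappa\}$ ball calls in the worst case, where $c>0$ is an absolute constant.
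\end{theorem}

\begin{proof}
Take $\theta=48/\kappa$ and $S+1=\lfloor\min\{A\kappa/336,\ 1/(4\theta^2)\}\rfloor$. Define
$$\psi(s)=2\min\{(s-2)_+,6\}-(-s-2)_+,\qquad b_j(y)=\min\Big\{4,\ 2-y_j,\ \min_{0\le l<j}(y_l-2)\Big\}\quad(0\le j\le S),$$
where the inner minimum is omitted for $j=0$, and
$$g_i(y)=\theta\Big(-2-\sum_{l=0}^S\psi(y_l)+\max\{b_j(y)_+:\ j=0\text{ or }\pi(j)=i\}\Big).$$
These functions vanish at $0$, and their Lipschitz constant is at most $\theta(2\sqrt{S+1}+1)\le2$. If $|y_l|<2$ for all $l\ge j$, then $\psi(y_l)=0$ for $l\ge j$ and $b_l<0$ for $l>j$. So they form a chain with $\Gamma=14\theta(S+1)$. The functions \eqref{scale} built from this chain satisfy (A2), and they satisfy (A3) because $\eps L\Gamma/2=336\eps\delta(S+1)\le\Delta$.

Let $|\bar y_S|<1$, and let $k$ be the least index with $\bar y_k<7$. On $B(\bar y)$ we have $y_k<8$, and $y_l>6$ for $l<k$. Where $y_k<2$, the function $\max_j(b_j)_+$ equals $\min\{4,2-y_k\}$. There the derivative of $\max_ig_i$ along $e_k$ is $-\theta$ almost everywhere. Where $2<y_k<8$, we have $\psi'(y_k)=2$, and $\max_j(b_j)_+$ is $1$-Lipschitz. There the derivative is at most $-\theta$ almost everywhere.

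Hence, if $\max_i\hat g_i(\bar x)\le0$ and $|\langle u_S,\bar x\rangle|<1$, then \eqref{slope} holds for the function $\max_i\hat g_i$ with $\hat v=u_k$. We conclude by Lemma \ref{hide}, as in the proof of Theorem \ref{lower}.
\end{proof}

Finally, our bounds apply to smooth problems with the usual measure of Pareto criticality.

\begin{corollary}
Consider $L$-Lipschitz objectives on $\R^d$ that have $H$-Lipschitz gradients and satisfy (A3). Let $0<\delta\le L$. A point $x$ with $f_i(x)\le f_i(x_0)$ for all $i$ and ${\rm dist}(0,{\rm conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\})\le\delta$ can be found with
$$O\Big(\frac{\Delta HL^2}{\delta^4}+\kappa\big(m+\kappa^2(1+\ln m)\big)\ln\Big(2+\frac{\Delta H}{\delta^2}\Big)\Big)$$
function and gradient calls in expectation. If $\kappa\ge1440$, $\Delta H\ge1600L^2$ and $d$ is large enough, then every randomized algorithm with success probability at least $1/2$ needs $\Omega(m\kappa\ln(\Delta H/L^2))$ such calls in the worst case.
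\end{corollary}

\begin{proof}
For the upper bound, apply Theorem \ref{upper} with tolerance $\delta/2$ and $\rho=\eps=\delta/(2H)$. Every element of $G_\eps(x)$ is then within $\delta/2$ of the convex hull of the gradients at $x$.

For the lower bound, put $\eps=13L/H$, so that $A\ge121$. In the proof of Theorem \ref{lower}(i), replace $\hat g_i$ by
$$\tilde g_i(x)=\max_a\min_b\Big\{\hat g_i(x+a+b)+\frac{\|b\|^2}{4\mu}-\frac{\|a\|^2}{2\mu}\Big\},\qquad\mu=\frac1{100}.$$
By the theorem of Lasry and Lions \cite{LL}, this regularization of a bounded uniformly continuous function has a $(1/\mu)$-Lipschitz gradient. The functions \eqref{scale} then have $H$-Lipschitz gradients.

Since $\hat g_i$ is $3$-Lipschitz, so is $\tilde g_i$. For the same reason $|\tilde g_i-\hat g_i|\le9\mu$, and the optimization can be restricted to $\|a\|\le6\mu$ and $\|b\|\le12\mu$. Thus (A3) still holds, because $\Gamma+18\mu\le22e^{20\theta S}$. Also, the value and gradient of $\tilde g_i$ at $x$ are determined by the restriction of $\hat g_i$ to $B(x)$.

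Suppose that $\tilde g_i(\bar x)\le\tilde g_i(0)$ for all $i$. Then $\hat g_i(\bar x)\le1$, so $\|\bar x\|\le R_0$. If moreover $|\langle u_S,\bar x\rangle|<1$, then Lemma \ref{common} again gives \eqref{slope}. Inserting it into the restricted formula yields $\tilde g_i(\bar x+s\hat v)\le\tilde g_i(\bar x)-s\theta/6$ for small $s>0$. Hence $\langle\nabla f_i(2\eps\bar x),\hat v\rangle\le-2\delta$ for all $i$, and Lemma \ref{hide} applies as before.
\end{proof}

In particular, fix $L$, $H$ and $\Delta$ with $\Delta H\ge1600L^2$, and let $m\ge\kappa^3$. In large dimension and for small $\delta$, the optimal number of calls per objective then lies between the orders $\delta^{-1}$ and $\delta^{-1}\ln\delta^{-1}$. The corresponding bound for steepest descent is $O(\delta^{-2})$.

\section{Conclusion and discussion}\label{sec6}

In this paper, we have shown that an $(\eps,\delta)$-critical point that is not worse than the initial point can be computed without paying the single objective cost once for every objective. Under (A1)--(A3) and in the parameter range of Corollary \ref{clean}, each objective adds only $O((L/\delta)\ln(\Delta/(\eps L)))$ function calls. In the setting of Theorem \ref{lower}, no randomized algorithm can do with fewer calls per objective. Theorem \ref{cheb} shows that this saving is not available through stationarity of the Chebyshev scalarization.

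Some questions remain. We have not proved a lower bound for the term $A\kappa^3$, for which we refer to \cite{K1}. When $A$ is bounded, our upper and lower bounds on the cost per objective differ by a factor $\ln\kappa$ in Euclidean space. On curved manifolds the lower bound is local, so a small diameter may allow a better rate. Finally, our constants are large and we report no numerical experiments. A practical version of the method would need sample sizes that are chosen adaptively.

\end{document}
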